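# Ordering Principal Directions: Safe Learning Rates of Triangular and Integrated-Squared-Error Hebbian Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated-squared-error (ISE) minimization yields a family of Hebbian rules running from Oja's subspace rule to the generalized Hebbian algorithm (GHA). We ask how large a constant learning rate a Hebbian rule with $n$ neurons can use if its weights must stay bounded on every input stream from the unit ball. We construct a triangular rule, 'Tree-GHA', that is safe at a rate of order $1/\log^2 n$. It has the same order of cost as GHA and, at equal learning rates, the same local convergence factor. We prove that $1/\log^2 n$ is the best order for all rules whose pairwise couplings are asymmetric by a fixed margin. This includes every triangular rule that keeps the principal directions stable for all covariances with distinct leading eigenvalues. The ISE family falls far short. With weights $c_i$, its largest safe rate has order $\mu^{-1/2}$, where $\mu=\sum_i c_i/(c_i+\dots+c_n)$, so the product of rate and margin is always $O(n^{-1/2})$. Above these thresholds, from every full-rank start, some stream of single samples makes the weights unbounded.

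*Key words:* Generalized Hebbian algorithm, Integrated-squared-error, Learning rate, Lower bounds, PCA

## 1 Introduction

Hebbian networks carry out principal component analysis (PCA) without orthonormalizing their weights. Oja's subspace rule [9] treats all neurons alike and finds only the principal subspace. GHA [13] deflates each neuron by its predecessors and finds the individual directions. Ahn, Oh and Choi [1] obtained both as limits of one family of rules, indexed by the weights of their integrated-squared-error. It is natural to ask how much speed can be gained by tuning these weights, or by leaving the family. Because there is no normalization step, the answer depends on the learning rate at which the network can blow up.

For one neuron, convergence is well understood [11, 2]. Karhunen [7] derived conditions on the gain under which the subspace rule stays bounded. Less is known for rules that order their neurons. For Sanger-type iterations with fixed covariances, the boundedness lemmas of Gang and Bajwa [4] require a rate of order $1/n$. The global analysis of a related triangular iteration in [5] uses a rate exponentially small in $n$.

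In this paper we give a triangular rule that stays bounded on arbitrary bounded streams at a rate of order $1/\log^2 n$. We prove that no rule with a fixed margin of asymmetry does better. We also determine the largest safe rate of every ISE rule, up to an absolute constant.

Sec. 2 reviews the rules and their local behavior, and Sec. 3 states the main theorem. Tree-GHA is derived in Sec. 4. Sec. 5 treats the ISE weights, Sec. 6 compares some examples, and Sec. 7 concludes. The divergent streams are obtained in the Appendix.

## 2 Hebbian Rules and Integrated-Squared-Error

Throughout, $m>n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\odot$ for the Hadamard product.

A *coupling* is a real $n\times n$ matrix $K$ with unit diagonal. Its Hebbian rule updates $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ by

$$A_{t+1}=A_t+\eta\left[C_tA_t-A_t\left(K\odot A_t^TC_tA_t\right)\right],\tag{1}$$

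where $C_t=X_tX_t^T$ and $X_t$ holds the data presented at time $t$. For a single sample $x$, with $y=A^Tx$, this reads

$$a_j\leftarrow a_j+\eta\,y_j\Big(x-\sum_iK_{ij}y_ia_i\Big).$$

The coupling is *triangular* if $K_{ij}=0$ for $i>j$. Its *margin* is $\delta(K)=\min_{i<j}(K_{ij}-K_{ji})$.

The ISE is $\sum_ic_i\|X-AI_iS\|_F^2$, where $I_i$ keeps the first $i$ factors. The rule derived from it in [1, Eq. (23)] is (1) with

$$K_{ij}=\prod_{j\le l<i}(1-\theta_l),\qquad \theta_l=\frac{c_l}{c_l+\dots+c_n}.\tag{2}$$

In particular, $K_{ij}=1$ for $i\le j$. We allow all $\theta_1,\dots,\theta_{n-1}\in[0,1]$, with $\theta_n=1$. Setting these to $0$ gives Oja's subspace rule, and setting them to $1$ gives GHA. The margin is $\min_{l<n}\theta_l$.

To see what the margin does, fix a covariance $C$ with orthonormal eigenvectors $\varphi_i$ and eigenvalues

$$1\ge\lambda_1>\dots>\lambda_{n+1}\ge\dots\ge\lambda_m\ge0,\qquad g=\min_{j\le n}(\lambda_j-\lambda_{j+1}).\tag{3}$$

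The *averaged flow* is $\dot A=CA-A(K\odot A^TCA)$. Substitute $a_j=\varphi_j+\sum_kE_{kj}\varphi_k$ and linearize. Then $E_{jj}$ decays at rate $2\lambda_j$, and $E_{kj}$ with $k>n$ decays at rate $\lambda_j-\lambda_k$. For $i<j\le n$, with $\Delta=\lambda_i-\lambda_j$,

$$\frac{d}{dt}\begin{pmatrix}E_{ij}\\E_{ji}\end{pmatrix}=-\begin{pmatrix}K_{ij}\lambda_i-\Delta&K_{ij}\lambda_j\\K_{ji}\lambda_i&K_{ji}\lambda_j+\Delta\end{pmatrix}\begin{pmatrix}E_{ij}\\E_{ji}\end{pmatrix}.\tag{4}$$

For triangular $K$, the decay rates in (4) are $\Delta$ and $(K_{ij}-1)\lambda_i+\lambda_j$. Stability for every covariance (3) therefore forces $K_{ij}\ge1$, that is, a margin of at least one.

For the ISE coupling and $j=i+1$, the matrix in (4) has nonnegative entries and determinant $\theta_i\lambda_j\Delta$. Its larger eigenvalue is at least the diagonal entry $\lambda_j$. Hence one mode decays at rate at most $\theta_i\Delta$.

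## 3 Safe Learning Rates

**Definition 1 (Safe Learning Rate).** *A rate $\eta$ is safe for $K$ if there is a matrix $A_0$ of rank $n$ from which (1) stays bounded for every stream $C_t=x_tx_t^T$ with $|x_t|\le1$. The supremum of the safe rates $\eta\ge0$ is denoted by $\eta^*(K)$.*

Rescaling the inputs shows that any rate below a safe rate is safe.

**Theorem 1 (Main Theorem).** *Let $d=\lceil\log_2n\rceil$.*

*(a) There is a triangular coupling, with $1\le K_{ij}\le2$ for $i<j$, that has the following property. If*

$$\eta\le\frac1{80(d+1)^2}$$

*and $\|A_0\|\le2$, then $\|A_t\|\le2$ for all $t$ and all sequences $0\preceq C_t\preceq I$.*

*(b) For each $\delta\in(0,1]$ there is an $n_0$ such that, for $n\ge n_0$, every coupling with margin at least $\delta$ satisfies*

$$\eta^*(K)\le\frac{10^4}{(\delta\ln n)^2}.$$

*Proof.* Part (a) is proved in Sec. 4 and part (b) in the Appendix.

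**Remarks**

- Among triangular rules that keep the principal directions stable for every covariance (3), the best safe rate is therefore $\Theta(1/\log^2n)$.
- Part (b) requires neither triangularity nor a bound on the entries of $K$. It uses only single samples and applies to every full-rank start, including the principal directions themselves. Part (a) allows batches of any size.
- Safety is a worst-case requirement. The negative results in this paper do not assert divergence when one fixed batch is presented repeatedly.

## 4 Tree-GHA Algorithm

### 4.1 Algorithm Outline

For $l=0,\dots,d$, the *blocks of level $l$* are the nonempty sets $\{(k-1)2^l+1,\dots,k2^l\}\cap\{1,\dots,n\}$. Let $\ell(i,j)$ be the lowest level at which $i$ and $j$ share a block.

**Algorithm Outline: Tree-GHA**

For each sample $x$, compute $y=A^Tx$ and update all columns simultaneously:

$$a_j\leftarrow a_j+\eta\,y_j\Big[x-y_ja_j-\sum_{i<j}\Big(2-\frac{\ell(i,j)}{d+1}\Big)y_ia_i\Big].\tag{5}$$

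Distant neurons are deflated with weight near $1$, as in GHA. Neurons close in the tree are deflated with weight near $2$, as in the stochastic gradient ascent rule [11, 10]. One pass up the tree computes all block sums of the vectors $y_ia_i$, and one pass down computes the sums in (5). A sample thus costs $O(mn)$ operations.

### 4.2 Algorithm Derivation

The coupling is chosen to satisfy the following criterion.

**Lemma 1 (Invariant Set).** *Let $\omega\in\mathbb R^n$ have positive entries, and put $\Omega=\operatorname{diag}(\omega)$ and $W=K\Omega+\Omega K^T$. Suppose that, for some $\kappa\ge1$,*

$$\omega\omega^T\preceq W,\qquad k_jk_j^T\preceq\kappa W\quad\text{for every column }k_j\text{ of }K.\tag{6}$$

*If $\eta\le1/(20\kappa)$, every step (1) with $0\preceq C_t\preceq I$ preserves the inequality $A\Omega A^T\preceq4I$.*

*Proof.* Put $Q=A\Omega A^T$, $B=(\eta C_t)^{1/2}$ and $\epsilon=4\eta$. Fix $v\in\mathbb R^m$ and define

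$$\xi=Bv,\quad u_j=Ba_j,\quad b_j=a_j^Tv,\quad Z=[b_1u_1,\dots,b_nu_n].$$

Let $\nu^2=\operatorname{tr}(ZWZ^T)$ and $r^2=v^T(4I-Q)v$, with $\nu,r\ge0$. The step changes $b_j$ by $\langle\xi-Zk_j,u_j\rangle$. It therefore changes $v^TQv=\sum_j\omega_jb_j^2$ by

$$\Gamma=2\langle\xi,Z\omega\rangle-\nu^2+\sum_j\omega_j\langle\xi-Zk_j,u_j\rangle^2.$$

We must show that $\Gamma\le r^2$.

By (6), $|Z\omega|\le\nu$. Since $Z\omega=BQv$, we have $4\xi=Z\omega+B(4I-Q)v$, and so

$$|\xi|\le(\nu+\sqrt\epsilon\,r)/4.$$

Also, $\sum_j\omega_ju_ju_j^T=BQB\preceq\epsilon I$ and $(Zk_j)(Zk_j)^T\preceq\kappa ZWZ^T$. Hence the last sum in $\Gamma$ is at most $2\epsilon|\xi|^2+2\epsilon\kappa\nu^2$. Using $\frac12\sqrt\epsilon\,\nu r\le\frac\epsilon8\nu^2+\frac12r^2$, we obtain

$$\Gamma\le\Big(-\frac12+\frac{3\epsilon}8+2\epsilon\kappa\Big)\nu^2+\Big(\frac12+\frac{\epsilon^2}4\Big)r^2\le r^2,$$

because $\epsilon\le1/(5\kappa)$. ∎

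*Proof of Theorem 1(a).* Take the coupling of (5) and $\omega=\mathbf1$. Indices $i$ and $j$ share a block at exactly $d+1-\ell(i,j)$ levels. Thus

$$W=K+K^T=\mathbf1\mathbf1^T+\frac1{d+1}\sum_J\mathbf1_J\mathbf1_J^T,$$

where $J$ runs over the blocks of all levels. In particular, $\mathbf1\mathbf1^T\preceq W$.

For each $l\ge1$, the set $\{i<j:\ell(i,j)=l\}$ is empty or is a block of level $l-1$. So $k_j$ is a combination of at most $d+1$ distinct block indicators, with coefficients in $[1,2]$. By Cauchy–Schwarz,

$$(k_j^Tz)^2\le4(d+1)\sum_J(\mathbf1_J^Tz)^2\le4(d+1)^2z^TWz.$$

Lemma 1 applies with $\kappa=4(d+1)^2$. ∎

Splitting a prefix into dyadic blocks is the classical Rademacher–Menshov device, which also underlies the binary-tree counter of [3].

### 4.3 Link with Generalized Hebbian Algorithm

Tree-GHA retains the following convergence properties of GHA.

**Proposition 1.** *Let $C$ satisfy (3), and let $K$ be the Tree-GHA coupling.*

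*(a) For $C_t=C$ and $\eta\le1/2$, the linearization of (1) at the principal directions has spectral radius $1-\eta g$, as it does for GHA.*

*(b) If all leading principal minors of $[\varphi_1,\dots,\varphi_n]^TA(0)$ are nonzero, the averaged flow satisfies $a_j(t)\to\pm\varphi_j$ for every $j$.*

*Proof.* For both rules, the decay rates listed in Sec. 2 lie in $[g,2]$, and $g$ is among them. This gives (a).

Since $K+K^T\succeq0$, the Schur product theorem gives $\frac d{dt}\|A\|_F^2\le2\|A\|_F^2$. The flow therefore exists for all time. Because $K$ is triangular, $A(t)$ equals $e^{tC}A(0)$ times an invertible upper triangular matrix. As in subspace iteration, the Gram–Schmidt vectors $q_j(t)$ of $A(t)$ converge to $\pm\varphi_j$.

Suppose that $a_i\to\pm\varphi_i$ for all $i<j$. Then $\dot a_j=B(t)a_j-(a_j^TCa_j)a_j$, where

$$B(t)=C-\sum_{i<j}K_{ij}a_ia_i^TC\;\longrightarrow\;C-\sum_{i<j}K_{ij}\lambda_i\varphi_i\varphi_i^T.$$

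Differentiating the Gram determinants of the first $j$ and the first $j-1$ columns gives

$$\tfrac d{dt}\ln(q_j^Ta_j)=q_j^TCq_j-a_j^TCa_j.$$

Put $\hat a=a_j/|a_j|$ and $\chi=q_j^T\hat a\in(0,1]$. The vector $\hat a$ lies in the span of $q_1,\dots,q_j$, and $K_{ij}\ge1$. Hence

$$\tfrac d{dt}\ln\chi=q_j^TCq_j-\hat a^TB\hat a\ge\lambda_j(1-\chi^2)-o(1),$$

so $\chi\to1$. It follows that $\frac d{dt}\ln|a_j|=\lambda_j+o(1)-(\lambda_j+o(1))|a_j|^2$, and so $|a_j|\to1$. Induction on $j$ proves (b). ∎

## 5 Link with Integrated-Squared-Error Weights

Within the ISE family, a single number determines the safe rate up to a constant.

**Theorem 2.** *There is an absolute constant $C_0$ such that every coupling (2) satisfies*

$$\frac1{60\sqrt\mu}\le\eta^*(K)\le\frac{C_0}{\sqrt\mu},\qquad\mu=\sum_{l=1}^n\theta_l.$$

*If $\eta\le1/(60\sqrt\mu)$ and $\|A_0\|\le2$, then $\|A_t\|\le3$ for all $t$ and all sequences $0\preceq C_t\preceq I$.*

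*Proof.* The upper bound on $\eta^*$ is proved in the Appendix. For the rest, let $\alpha\in[0,1/2]$ and take $\omega_j=\prod_{l<j}(1-\alpha\theta_l)$ in Lemma 1.

Given $z\in\mathbb R^n$, put $s_j=k_j^Tz$ and $t_j=\sum_{i\ge j}K_{ij}z_i$, with $t_{n+1}=0$. Then

$$z_j=t_j-(1-\theta_j)t_{j+1},\qquad s_1=t_1,\qquad s_{j+1}-s_j=\theta_jt_{j+1}.$$

For a sequence $f$, define

$$\begin{aligned}\langle f\rangle&=f_1+(1-\alpha)\sum_{j<n}\omega_j(f_{j+1}-f_j)\\&=\alpha f_1+(1-\alpha)\Big[\omega_nf_n+\alpha\sum_{j<n}\theta_j\omega_jf_{j+1}\Big].\end{aligned}$$

The two forms together show that this is an average with nonnegative weights. Substituting for $z_j$ gives $\omega^Tz=\langle s\rangle$. The same substitution in $z^TWz=2\sum_j\omega_js_jz_j$ gives

$$\begin{aligned}z^TWz&=2s_1^2+\sum_{j<n}\omega_j\Big[(1-\alpha)(s_{j+1}^2-s_j^2)+\big(2-(1+\alpha)\theta_j\big)\theta_jt_{j+1}^2\Big]\\&\ge s_1^2+\langle s^2\rangle+(1-\alpha)\sum_{j<n}\omega_j\theta_jt_{j+1}^2.\end{aligned}\tag{7}$$

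Jensen's inequality now gives $\omega\omega^T\preceq W$. For later use, the case $\alpha=0$ shows that $K+K^T\succeq0$.

Choose $\alpha=1/(2\mu)$. Since $\theta_n=1$, we have $(1-\alpha)\omega_j\ge1-\alpha\mu=1/2$. By (7),

$$\begin{aligned}z^TWz&\ge s_1^2+\frac12\sum_{j<n}\theta_j(\alpha s_{j+1}^2+t_{j+1}^2)\\&\ge s_1^2+\sqrt\alpha\sum_{j<n}|s_{j+1}|\,|s_{j+1}-s_j|\;\ge\;\frac{\sqrt\alpha}2\max_js_j^2.\end{aligned}$$

The last step uses $s_{j+1}^2-s_j^2\le2s_{j+1}(s_{j+1}-s_j)$. So (6) holds with $\kappa=3\sqrt\mu$. Since $\frac12\le\omega_j\le1$, Lemma 1 gives $\|A_t\|^2\le8$. ∎

**Corollary 1.** *Suppose that the first $n$ gaps in (3) all equal $g$, and take $C_t=C$. For all ISE weights and every safe learning rate, the linearization of (1) at the principal directions has spectral radius at least $1-C_0g/\sqrt n$. Tree-GHA attains $1-g/(80(d+1)^2)$ at a safe rate.*

*Proof.* Let $\delta\le1$ be the margin of the ISE rule. By Sec. 2, its spectral radius is at least $1-\eta\delta g$. Since $\mu\ge n\delta$, Theorem 2 gives $\eta\delta\le C_0/\sqrt n$. The last claim follows from Theorem 1(a) and Proposition 1(a). ∎

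## 6 Examples

The table lists consequences of Theorems 1 and 2, up to absolute constants. The constants have not been optimized, so the comparison is asymptotic.

| Rule | Margin | Largest safe rate | Product |
|---|---|---|---|
| Oja's subspace rule | $0$ | $1$ | $0$ |
| ISE with equal weights | $1/n$ | $1/\sqrt{\log n}$ | $1/(n\sqrt{\log n})$ |
| ISE with $\theta_l=\theta$ for $l<n$ | $\theta$ | $1/\sqrt{1+n\theta}$ | $\theta/\sqrt{1+n\theta}$ |
| GHA | $1$ | $1/\sqrt n$ | $1/\sqrt n$ |
| Tree-GHA | $1$ | $1/\log^2n$ | $1/\log^2n$ |

## 7 Conclusions

Measured by the product of margin and safe rate, no choice of ISE weights improves on GHA by more than a constant factor. Letting the deflation weights vary with distance in a binary tree raises the safe rate from order $1/\sqrt n$ to order $1/\log^2n$, which is optimal at any fixed margin. We have not determined the optimum for couplings outside the ISE family whose margin vanishes with $n$. Global convergence of Tree-GHA is proved here only for the averaged flow.

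## Appendix: Proofs of Divergence

### A.1 Steering the Gram matrix

Fix $K$, a rate $0<\eta\le1$ and a full-rank start $A_0$. Absorb $\sqrt\eta$ into the input, so that $|x|^2\le\eta$. With $y=A^Tx$ and $T=T(y)=K\odot yy^T$, one step is

$$A\mapsto A(I-T)+xy^T.$$

Call a positive definite matrix $H$ *attainable* if, for every $\varepsilon>0$, some finite stream leads from $A_0$ to an $A$ with $A^TA\succeq H-\varepsilon I$. A positive definite matrix is attainable if it lies below an attainable matrix, or if it is a limit of attainable matrices.

**Lemma 2 (Moves).** *If $H$ is attainable, so are the following matrices.*

*(i) The matrix*

$$\Psi_y(H)=(I-T)^TH(I-T)+(I-T)^Tyy^T+yy^T(I-T),$$

*provided that it is positive definite and $y^TH^{-1}y<\eta$.*

*(ii) For any $Y\succeq0$ and $T=K\odot Y$, the solution $H(t)$, $t\ge0$, of $\dot H=-T^TH-HT+2Y$ started at $H$. It satisfies $H(t)\succeq e^{-tT^T}He^{-tT}$.*

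*(iii) The matrix $DHD+I-D^2$, for any diagonal $D$ with $0\preceq D\preceq I$.*

*Proof.* Let $G=A^TA\succeq H-\varepsilon I$ with $\varepsilon$ small. The input $x=AG^{-1}y$ has output $y$, and $|x|^2=y^TG^{-1}y\le\eta$. The new Gram matrix is $\Psi_y(G)+|x|^2yy^T\succeq\Psi_y(H-\varepsilon I)$. Letting $\varepsilon\to0$ proves (i).

The inequality in (ii) follows by variation of constants. Write $Y=\sum_ry_ry_r^T$ and apply (i) cyclically to the vectors $\varepsilon y_r$. Up to $O(\varepsilon^4)$, one cycle is an Euler step of length $\varepsilon^2$. The iterates therefore converge, uniformly on bounded time intervals, to the positive definite solution. In particular, the conditions of (i) hold throughout when $\varepsilon$ is small.

For (iii), take $Y$ diagonal in (ii) and pass to limits. ∎

By (iii), we may *reset* any index, replacing its row and column by those of the identity. In particular, $I$ is attainable.

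**Lemma 3 (Blow-up).** *Suppose that $\|T(y)\|\ge\beta|y|^2$ for all $y$, where $\beta>0$, and put $R=30/(\beta\eta)$. If an attainable $H$ has $\|H\|>R^2$, then some stream makes the trajectory from $A_0$ unbounded.*

*Proof.* A finite stream reaches a full-rank $A$ with $\|A\|>R$. Apply Lemma 2(iii) from this new start, with $D=I/\sqrt2$. We reach a matrix $A'$ whose least singular value is at least $1/2$, with $\|A'\|\ge\|A\|/2$.

Now present $\sqrt\eta$ times a leading left singular vector of $A'$. The result satisfies

$$\|A''\|\ge\tfrac12\beta\eta\|A'\|^2-2\|A'\|>2\|A\|.$$

The determinant of $A''^TA''$ is a nonzero polynomial in the length of this input. Shortening the input slightly, if necessary, makes $A''$ of full rank. Repeat the construction. ∎

For ISE couplings we may take $\beta=1/2$, since $y^TT(y)y=\sum_{i,j}K_{ij}y_i^2y_j^2\ge|y|^4/2$.

For margin at least $\delta\in(0,1]$ we may take $\beta=\delta/6$. This is clear if some $y_i^2\ge|y|^2/3$. Otherwise, split $y=y'+y''$ into a prefix and a suffix, each of squared norm at least $|y|^2/3$, and use $y'^T(T-T^T)y''\ge\delta|y'|^2|y''|^2$.

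### A.2 The effect of finite steps

Say that an index $j$ can be *raised to $p$ using* a set $\mathcal E\not\ni j$ if the following operation preserves attainability: reset $\mathcal E\cup\{j\}$, then put $p$ in position $(j,j)$. Every index can be raised to $1$ using the empty set.

The next lemma alternates the sign of a small output on some indices, the *carriers*, while holding a finite output on another index, the *target*. The terms that are first order in the small output cancel. What remains includes a new term $\tau UV^T$, which can amplify the carriers.

**Lemma 4 (Probes).** *Let $\mathcal C$ (carriers), $\mathcal T$ (targets) and $\mathcal E$ be disjoint index sets. Suppose that every target can be raised to $p\ge1$ using $\mathcal E$. Let $0<\tau\le\min\{1/4,\eta p/2\}$, let $F\in\mathbb R^{\mathcal C\times\mathcal T}$, and let $Y\succeq0$ be indexed by $\mathcal C$. Put $U_{ij}=K_{ij}F_{ij}$, $V_{ij}=K_{ji}F_{ij}$ and*

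$$T_*=K_{\mathcal C}\odot(2FF^T+Y)+\tau UV^T+\tau^3\|V\|^2I,$$

*where $K_{\mathcal C}$ is the principal submatrix on $\mathcal C$.*

*Suppose that an attainable matrix is block diagonal, with $H$ on $\mathcal C$, the identity on $\mathcal T\cup\mathcal E$, and any block on the remaining indices. Then it stays attainable when $H$ is replaced by $e^{-tT_*^T}He^{-tT_*}$, for any $t\ge0$.*

*Proof.* Fix a target $j$. Let $f,u,v$ be the corresponding columns of $F,U,V$, and put $\Phi=K_{\mathcal C}\odot ff^T$. On $\mathcal C\cup\{j\}$, the output $y=(\varepsilon f,\sqrt\tau)$ gives

$$I-T=\begin{pmatrix}I-\varepsilon^2\Phi&-\varepsilon\sqrt\tau\,u\\-\varepsilon\sqrt\tau\,v^T&1-\tau\end{pmatrix}.$$

Apply $\Psi_y$ to $\begin{pmatrix}H&h\\h^T&\sigma\end{pmatrix}$, where $h=O(\varepsilon)$. The new blocks are

$$\begin{aligned}H^+&=H-\varepsilon\sqrt\tau(hv^T+vh^T)\\&\quad+\varepsilon^2\big[-\Phi^TH-H\Phi+\tau\sigma vv^T+2ff^T-\tau(fv^T+vf^T)\big]+O(\varepsilon^3),\\h^+&=(1-\tau)h+\varepsilon\sqrt\tau\big[-Hu+(2-\tau)f-((1-\tau)\sigma+\tau)v\big]+O(\varepsilon^2),\\\sigma^+&=(1-\tau)^2\sigma+2\tau(1-\tau)+O(\varepsilon).\end{aligned}$$

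Raise $j$ to $p$, so that $h=0$ and $\sigma=p$. Make this step with $\varepsilon$, make it again with $-\varepsilon$, and reset $j$. Before each of the two steps $\sigma>p/2$, so $\tau/\sigma<\eta$. Thus Lemma 2(i) applies for small $\varepsilon$, uniformly for $H$ in compact sets of positive definite matrices. The net change of $H$ is

$$\varepsilon^2\big[-(2\Phi+\tau uv^T)^TH-H(2\Phi+\tau uv^T)+\Sigma_j\big]+O(\varepsilon^3),$$

where, by completing the square,

$$\Sigma_j=4ff^T-\tau^2(fv^T+vf^T)+\tau^3(p-2)vv^T\succeq-2\tau^3vv^T.$$

Do this for every target. Then run the flow of Lemma 2(ii) on $\mathcal C$, with the matrix $Y+\tau^3\|V\|^2I$, for time $\varepsilon^2$. Up to $O(\varepsilon^3)$, the whole cycle is an Euler step for

$$\dot H=-T_*^TH-HT_*+\Sigma,\qquad\Sigma=2Y+2\tau^3\|V\|^2I+\sum_j\Sigma_j\succeq0.$$

The solution dominates $e^{-tT_*^T}He^{-tT_*}$. It is attainable by the limiting argument of Lemma 2(ii). ∎

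We detect amplification as follows. Suppose that $N+N^T\preceq2\Lambda I$ and $|Nb-\gamma b|\le\epsilon|b|$, with $b\ne0$ and $\gamma\le\Lambda$. The identity

$$e^{tN}b-e^{\gamma t}b=\int_0^te^{(t-s)N}e^{\gamma s}(Nb-\gamma b)\,ds$$

then gives

$$\|e^{tN}\|\ge e^{\gamma t}-\epsilon te^{\Lambda t}.\tag{8}$$

In both applications we take $2q$ indices in increasing order and call them carrier 1, target 1, carrier 2, target 2, and so on. Carrier $i$ then precedes target $j$ exactly when $i\le j$.

### A.3 Proof of Theorem 1(b)

We use the extremal norm of Rota and Strang [12]. We also test against a Hilbert matrix, as in the classical lower bound for triangular truncation [8].

Let $\eta=10^4/(\delta\ln n)^2$, with $n$ large enough that $\eta\le1$. Suppose that every stream from some full-rank $A_0$ gives a bounded trajectory. By Lemma 3, every attainable matrix has norm at most $R^2$, where $R=180/(\delta\eta)=O(\ln^2n)$.

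*Step 1: a diagonal scaling.* Consider all finite products $M$ of matrices $e^{-(K\odot Y)^T}$ with $Y\succeq0$. By Lemma 2(ii), $MM^T$ is attainable, so $\|M\|\le R$. Hence $\|b\|_*=\sup_M|Mb|$ is a norm with $|b|\le\|b\|_*\le R|b|$, and none of these products increases it.

Choose $\omega$ with $\omega^T\mathbf1=\|\mathbf1\|_*$ and $\omega^Tb\le\|b\|_*$ for all $b$. Then $\sum_i\omega_i\ge\sqrt n$ and $|\omega|\le R$. For every $z$, the function $\omega^Te^{-t(K\odot zz^T)^T}\mathbf1$ attains its maximum over $t\ge0$ at $t=0$. Differentiating there gives

$$z^TK\Omega z\ge0,\qquad\Omega=\operatorname{diag}(\omega).$$

By Cauchy–Schwarz, at least $n/(4R^2)$ entries of $\omega$ lie in $[1/(2\sqrt n),R]$. Cover this range by $O(\delta^{-1}\ln n)$ intervals whose endpoints have ratio $1+\delta/2$. For large $n$, one interval contains at least $2q$ entries, where $q=\lceil\sqrt n\rceil$. We work on $2q$ of these indices.

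Put $\tilde K=\Omega^{-1/2}K\Omega^{1/2}$, with symmetric part $K^s$ and antisymmetric part $K^a$. Then $K^s\succeq0$ has unit diagonal, so $|K^s_{ij}|\le1$. For $i<j$ and $r=\sqrt{\omega_j/\omega_i}$,

$$\delta\le K_{ij}-K_{ji}=(r+r^{-1})K^a_{ij}+(r^{-1}-r)K^s_{ij}.$$

Since $|r-r^{-1}|\le\delta/2$ and $r+r^{-1}\le5/2$, we get $K^a_{ij}\ge\delta/5$.

*Step 2: amplification.* Alternate carriers and targets, and set

$$F_{ij}=\frac1{\pi(j-i+1/2)}.$$

This is a section of a Toeplitz operator whose symbol has modulus one, so $\|F\|\le1$. Let $Z$ and $P$ be the Hadamard products of $F$ with the carrier–target blocks of $K^s$ and $K^a$, respectively.

Hadamard multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm (Schur's inequality [6, Ch. 5]). Hence $\|Z\|\le1$. The signs of $K^a$ and $F$ agree, so $P_{ij}\ge\delta|F_{ij}|/5$. Every row sum of $P$ is therefore at least $\delta\ln q/(5\pi)$, and

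$$\rho:=\|P\|\ge\frac{\delta\ln n}{32}.$$

Take $n$ large enough that $\rho\ge5$. Then $\tau=4/\rho^2$ is at most $\min\{1/4,\eta/2\}$. Apply Lemma 4 to the identity matrix, with $p=1$, $\mathcal E=\emptyset$ and $Y=2(I-FF^T)$. It gives $\|e^{-tT_*}\|\le R$ for all $t\ge0$, where

$$T_*=(2+\tau^3\|V\|^2)I+\tau UV^T.$$

Restricting $\Omega$ to the carriers, we have $\Omega^{-1/2}UV^T\Omega^{1/2}=(Z+P)(Z-P)^T$. Also, $\|V\|\le\sqrt{3/2}\,(\rho+1)\le2\rho$. Therefore $N=-(\Omega^{-1/2}T_*\Omega^{1/2})^T$ satisfies $\|e^{tN}\|\le2R$ and

$$\big\|N-(\tau PP^T-2I)\big\|\le\tau(2\rho+1)+4\tau^3\rho^2\le12/\rho.$$

Use (8) with $b$ a leading eigenvector of $PP^T$, and with $\gamma=2$, $\epsilon=12/\rho$, $\Lambda=2+\epsilon$ and $t=\rho/48$. We obtain

$$2R\ge\tfrac12e^{\rho/24}\ge\tfrac12n^{\delta/768}.$$

This is impossible for large $n$, since $R=O(\ln^2n)$. ∎

### A.4 Proof of the upper bound in Theorem 2

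No rate $\eta>2$ is safe. To see this, let $u$ be a leading left singular vector of $A$, and let $w$ be a unit vector orthogonal to the range of $A$. Presenting $(u+w)/\sqrt2$ in (1) gives a matrix $A'$ with $|w^TA'|=\frac\eta2\|A\|$, and this can be repeated. It therefore suffices to show that a rate $\eta\le1$ is unsafe whenever $\mu$ exceeds an absolute constant times $\eta^{-2}$.

Starting at index 1, select indices greedily, moving on to the next as soon as the intervening $\theta_l$ sum to at least $1$. Each move uses a sum below $2$, so at least $\mu/2$ indices are selected. Number them consecutively. On these indices, $K_{ij}=1$ for $i\le j$, and $0\le K_{ij}\le2^{j-i}$ for $i>j$.

We use the following doubling step. A larger $p$ permits a stronger probe, so successive doublings need fewer indices.

**Claim.** *Suppose that every index beyond $k$ can be raised to $p\ge1$ using $\{1,\dots,k\}$. Put*

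$$\tau=\min\{e^{-8},\eta p/2\},\qquad L=\lceil e^{16}/\tau\rceil,\qquad q=16L^2.$$

*Then every index $j_0>k+2q$ can be raised to $2p$ using $\{1,\dots,k+2q\}$.*

*Proof.* Reset $1,\dots,k+2q$ and $j_0$. Make $k+1,\dots,k+2q$ alternately carriers and targets, and raise every carrier to $p$. Apply Lemma 4 with $\mathcal E=\{1,\dots,k\}$, $Y=0$ and

$$F_{ij}=\begin{cases}1,&j-L<i\le j,\\-1,&j<i\le j+L,\\0,&\text{otherwise.}\end{cases}$$

Put $N=-T_*^T$ and $\gamma=\tau L^2$. Bounding row and column sums gives $\|U\|,\|V\|\le2L$. Since $K+K^T\succeq0$, the Schur product theorem gives $N+N^T\preceq8\gamma I$.

Let $K^0$ be the GHA coupling, let $U^0,V^0$ be the corresponding versions of $U,V$, and put

$$T^0=2K^0_{\mathcal C}\odot FF^T+\tau U^0(V^0)^T.$$

The nonnegative matrix $K-K^0$ has row and column sums at most $1$. The entries of $FF^T$ have modulus at most $2L$. Hence

$$\|T_*-T^0\|\le4L+4\tau L+4\tau^3L^2\le5L+4\tau^3L^2.$$

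The entries $T^0_{il}$ vanish for $|i-l|\ge2L$, and each column has absolute sum at most $9L^2$. For $2L<l\le q-2L$, column $l$ of $FF^T$ is symmetric about its diagonal entry $2L$ and sums to zero. Column $l$ of $T^0$ therefore sums to $2L-\tau L^2$.

Take the tent vector $b_i=\max\{0,\min(i-2L,\;q+1-2L-i)\}$. It is supported on those columns, and its adjacent entries differ by at most $1$. So every entry of $(T^0)^Tb-(2L-\tau L^2)b$ has modulus at most $18L^3$. Half of the entries of $b$ are at least $q/8$, so this error vector has norm at most $13L|b|$. Altogether,

$$|Nb-\gamma b|\le(20L+4\tau^3L^2)|b|\le e^{-12}\gamma|b|.$$

Using (8) with $\Lambda=4\gamma$ and $t=3/\gamma$ gives $\|e^{tN}\|\ge e^3-3>15$. The attainable matrix supplied by Lemma 4 therefore dominates $\zeta\zeta^T$, for some $\zeta$ supported on the carriers with $|\zeta|^2=225p$.

It remains to move this gain to $j_0$. Run the flow of Lemma 2(ii) for time $1/5$, with $Y=yy^T$ and $y=\zeta/|\zeta|+e_{j_0}$. Here $\|T\|\le2$. Also $(T^T\zeta)_{j_0}=|\zeta|$, because all carriers precede $j_0$. The exponential series gives

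$$\big|(e^{-T^T/5}\zeta)_{j_0}\big|\ge\Big(\frac15-\Big(e^{2/5}-\frac75\Big)\Big)|\zeta|\ge\frac{|\zeta|}{10}.$$

So the diagonal entry at $j_0$ exceeds $2p$. Reset $1,\dots,k+2q$ and lower that entry to $2p$. The block on all other indices has not changed. ∎

Start from $k=0$ and $p=1$, and apply the claim until $p>(60/\eta)^2$. This takes $O(\log(2/\eta))$ stages. Stage $s$ uses $O(1+4^{-s}\eta^{-2})$ indices, so the total is $O(\eta^{-2})$. If $\mu/2$ exceeds this total, Lemma 3 with $\beta=1/2$ gives an unbounded trajectory from $A_0$. Since $A_0$ was an arbitrary full-rank start, $\eta$ is unsafe. ∎
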